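# FISHER CAPACITY AND THE KIEFER-WOLFOWITZ PROBLEM WITH ADDITIVE ERGODIC NOISE OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

A function $M$ is observed at sequentially chosen points, with additive noise which is stationary, ergodic and unaffected by those choices. No moment or mixing condition is imposed. We attach to the noise a number $J\in(0,\infty]$, the largest Fisher information per observation available to a bounded feedback design, and we attain $J$ without knowing the law of the noise. Let $M$ be strongly convex on the line with Lipschitz second derivative. If $J<\infty$, the asymptotic minimax error in locating its minimum is, within the factor $\pi^{1/3}$, an explicit multiple of $(nJ)^{-1/3}$. One procedure achieves the upper bound for all such noises, and the lower bound holds even when the law is known. The rate $n^{-1/3}$ can be improved if and only if $J=\infty$. For contrasts in finite-dimensional linear models we obtain the exact minimax constant for every such noise. Under slightly more smoothness, we also approximate a recursive version of the procedure almost surely by weighted sums of normal variables and prove a law of the iterated logarithm.

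*Key words and phrases.* Stochastic approximation, Kiefer-Wolfowitz process, ergodic noise, sequential design, Fisher information, almost sure approximation.

## 1. Introduction.

The Kiefer-Wolfowitz (KW) (1952) process

$$X_{n+1}=X_n-an^{-1}(Y_{2n}-Y_{2n-1})/(2cn^{-1/6}) \tag{1.1}$$

searches for the minimizer $\theta$ of an unknown function $M$. Its data are

$$Y_t=M(x_t)+\varepsilon_t, \tag{1.2}$$

where $x_{2n-1}=X_n-cn^{-1/6}$ and $x_{2n}=X_n+cn^{-1/6}$. Ljung (1978) proved convergence of such recursions with dependent noise, and Ruppert (1982) found their almost sure fluctuations. Suppose that the partial sums of $\varepsilon_{2n}-\varepsilon_{2n-1}$ obey a strong invariance principle with variance $\sigma^2$ and error $O(n^{1/2-\delta})$. Under regularity conditions on $M$, Ruppert obtained

$$\limsup_{n\to\infty}\frac{n^{1/3}(X_n-\theta)}{(2\log\log n)^{1/2}}=\frac{a\sigma}{2c\,(2aM''(\theta)-2/3)^{1/2}}. \tag{1.3}$$

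This describes one algorithm. It does not say how accurately $\theta$ can be located under a given dependent noise. The constant $\sigma$ reflects both the order in which (1.1) visits its two points and its linear use of the data. An experimenter may change both, and may choose each point after seeing the preceding observation.

For independent noise much is known. Chen (1988) and Polyak and Tsybakov (1990) showed that $n^{-1/3}$ is the minimax rate for three times differentiable $M$. Yu et al. (2024) and Zhang et al. (2026) study the dependence on the dimension. Abdelhamid (1973) lowered the asymptotic variance by transforming the observations with the score function of the noise. Fabian (1973), for root finding, and Obremski (1976), for the KW process, estimated that function from the data.

For dependent noise, random perturbations preserve the usual rates under very weak conditions; see Granichin (2002) and Akhavan, Pontil and Tsybakov (2020). Prokhorov, Chebykin, Gasnikov and Beznosikov (2026) give upper and lower bounds for Markov noise in terms of its mixing time. These results concern the worst noise in a class. Kiefer and Wynn (1984) optimize treatment sequences for autoregressive errors, and Kreiss (1987) extends the adaptive estimation of Stone (1975) to ARMA models. We know of no earlier result which identifies the accuracy attainable by sequential designs under an arbitrary individual noise law, or which attains it when the law is unknown.

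Here the noise is only assumed to be stationary and ergodic. We define its *Fisher capacity* $J$ and prove the following.

(i) For estimating a contrast in a finite-dimensional linear model with free choice of design, the asymptotic minimax risk is exactly that of independent normal noise with variance $1/J$. One procedure attains it for all noises (Theorem 3.2).

(ii) Let $M$ be strongly convex on the line with $L$-Lipschitz second derivative. If $J<\infty$, one procedure has asymptotic root mean square error at most $(3/16)^{1/6}(L/nJ)^{1/3}/M''(\theta)$. No procedure can improve the worst case by more than the factor $\pi^{1/3}<1.47$, even if it knows the law of the noise. For Gaussian noise, the bounds for confidence intervals agree as the level tends to one. A rate faster than $n^{-1/3}$ is possible exactly when $J=\infty$ (Theorem 4.2).

(iii) For strongly convex $M$ on $R^p$ with slightly more smoothness, a recursive version has an almost sure representation of Ruppert's type (Theorem 4.1). For $p=1$ it obeys a law of the iterated logarithm in which $2/J$ takes the place of $\sigma^2$.

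For Gaussian noise, $1/J$ lies between the essential infimum of the spectral density and $\pi^2/8$ times that infimum. For nonlinear autoregressions, feedback can be needed to attain $J$.

Our results do not contain Ruppert's, since he allows nonconvex $M$ and noise which depends on the iterates. They are also purely asymptotic: we give no rate for the approach of the variance to $1/J$, and we do not propose the procedure for small samples.

The definition of $J$ extends Huber's (1964) variational formula for Fisher information. The same formula underlies score matching (Cox, 1985; Hyvärinen, 2005). We maximize its empirical version over designs and statistics jointly, by exponential weighting (Cesa-Bianchi and Lugosi, 2006). This is in the spirit of the universal schemes of Algoet (1992) for gambling and of Lomnitz and Feder (2013) for communication with feedback. Random signs make the estimation error a martingale *given the noise*, so the noise itself need obey no limit theorem except the ergodic theorem.

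Section 2 defines $J$. Section 3 proves the information inequality and constructs the universal comparison of two points. Section 4 treats the KW problem, and Section 5 evaluates $J$.

## 2. Notation and assumptions.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\partial_t$ for the $t$th partial derivative, and $\Phi$ for the standard normal distribution function. Constants $C$ may change from line to line, and $1/\infty=0$. Assumptions A1 and A2 are in force throughout.

**A1.** $\varepsilon_1,\varepsilon_2,\dots$ is a strictly stationary ergodic sequence of real random variables.

**A2.** The observations are given by (1.2). Each $x_t$ is a measurable function of $Y_1,\dots,Y_{t-1}$ and of a randomization which is independent of the noise.

**A3.** $M:R^p\to R$ is twice differentiable, $h_0I\le\nabla^2M\le h_1I$, and $\nabla^2M$ is $L$-Lipschitz in operator norm. Its minimizer satisfies $|\theta|\le R_0$ and $|M(\theta)|\le R_0$. The positive constants $h_0<h_1$, $L$ and $R_0$ are known. We call this class $\mathcal M$.

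**A4.** $M$ has Hölder continuous third derivatives near $\theta$.

A *procedure* specifies, for each $n$, a design and an estimator $T_n$ based on $n$ observations and the randomization. It is *universal* if it does not depend on the law of the noise. Given a normalized error $Z_n$ and a class of functions $M$, its *asymptotic risk* is

$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_M E\min(Z_n^2,K).$$

All our upper bounds also hold with $\limsup$ in place of $\liminf$.

A *probe* of length $m$ is a pair $\omega=(\psi,s)$. Here $\psi:R^m\to R$ is bounded with bounded continuous gradient, and $s=(s_1,\dots,s_m)$, where $s_t$ is a measurable function of $y_1,\dots,y_{t-1}$ with values in $[-1,1]$. Put

$$\kappa_\omega(y)=\sum_{t=1}^m s_t(y)\,\partial_t\psi(y),\qquad \gamma_\omega=2\kappa_\omega-\psi^2 .$$

The *Fisher capacity* of the noise is

$$J=\sup_m J_m/m,\qquad\text{where}\quad J_m=\sup_\omega E\gamma_\omega(\varepsilon_1,\dots,\varepsilon_m). \tag{2.1}$$

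**REMARK.** One may think of $s$ as a feedback rule for the sign of a small signal, of $\psi$ as a statistic meant to detect the signal, and of $\kappa$ as the response of that statistic. The number $J_1$ is Huber's Fisher information of the marginal law.

## 3. General results.

**LEMMA 3.1.** (a) *$0<J_1\le J=\lim J_m/m$. Adding a constant vector to $(\varepsilon_1,\dots,\varepsilon_m)$ does not change $J_m$. If $J_m<\infty$, every probe of length $m$ satisfies $(E\kappa)^2\le J_mE\psi^2$.*

(b) *There is a sequence of probes $\omega_1,\omega_2,\dots$, each with Lipschitz $\nabla\psi$ and $s$, to which the supremum defining $J_m$ may be restricted for every $m$ and every law.*

(c) *If $E\varepsilon_1^2<\infty$, then $E\gamma_\omega\le J_m$ also when $\psi$ is affine.*

(d) *If $(\varepsilon_1,\dots,\varepsilon_m)$ has a density $f\in W^{1,1}(R^m)$ with $\int|\nabla f|^2/f<\infty$, then*

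$$J_m=\sup_sE\Big(\sum_t s_t\,\partial_t\log f\Big)^2. \tag{3.1}$$

**PROOF.** (a) Taking $s_1=1$ and $\psi$ a small positive multiple of $\arctan$ gives $J_1>0$. Place probes $(\psi,s)$ and $(\psi',s')$ on adjacent intervals, and form $(\psi+\eta\psi',(s,\eta s'))$ for $\eta=\pm1$. The average of its $\gamma$ over $\eta$ is $\gamma+\gamma'$. Hence $J_{m+m'}\ge J_m+J_{m'}$, and $J_m/m\to J$. Translates of probes are probes, which gives the second claim. For the third, replace $\psi$ by $r\psi$ and maximize over $r$.

(b) Multiplying by cutoff functions, we may take $\psi$ to have compact support. We may then take it from a countable subset of $C_c^\infty$ which is dense for uniform convergence of functions and gradients. By approximation in $L^1$ of the given law, we may take $s_t$ continuous with compact support. We may then take it from a countable, uniformly dense set of Lipschitz functions of this kind.

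(c) Replace $\psi$ by $r\arctan(\psi/r)$ and let $r\to\infty$.

(d) Put $S=-\sum s_t\partial_t\log f$. Since $s_t$ does not involve $y_t$, integration by parts gives $E\kappa=E\psi S$. In particular, $ES=0$. The admissible $\psi$ are dense in $L^2(f)$, so $\sup_\psi E(2\psi S-\psi^2)=ES^2$. □

The next lemma requires no regularity of the noise or of the design.

**LEMMA 3.2.** *Let $M_u=M_0+u\Delta$, where $M_0$ and $\Delta$ are measurable and $|\Delta|\le1$. Let $u$ have the prior density $u_0^{-1}\cos^2(\pi u/(2u_0))$ on $[-u_0,u_0]$. Then for every design and every estimator $\hat u$ based on $n$ observations,*

$$E\min\{(\hat u-u)^2,4u_0^2\}\ge(J_n+\pi^2/u_0^2)^{-1}.$$

**PROOF.** We may assume that $J_n<\infty$ and $|\hat u|\le u_0$, and we may condition on the randomization. Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

Suppose first that $\varepsilon$ has a smooth positive density $f$ with $\int|\nabla f|^2/f<\infty$. Consider the map

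$$y\mapsto\big(y_t-M_u(x_t(y_1,\dots,y_{t-1}))\big)_{t\le n}.$$

It is a triangular bijection of $R^n$, and by Fubini's theorem it preserves Lebesgue measure. The density of the observations is $f$ composed with this map. It is smooth in $u$, with score $-\sum\Delta(x_t)\partial_t\log f(\varepsilon)$. For fixed $u$, $\Delta(x_t)$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. By Lemma 3.1(d) and its proof, the score has mean zero and variance at most $J_n$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the average Fisher information plus the Fisher information of the prior. The latter is $\pi^2/u_0^2$, and the claim follows.

In general, let $Z$ be an independent standard normal vector. For $\tau>0$, the vector $\varepsilon+\tau Z$ has a density of the kind just treated. Conditioning on $Z$ shows that its $J_n$ is at most that of $\varepsilon$. If $\psi$ is admissible and $|\psi|\le1$, Lemma 3.1(a) gives

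$$|E\psi(\varepsilon+v)-E\psi(\varepsilon)|\le\int_0^1|E\,v\cdot\nabla\psi(\varepsilon+rv)|\,dr\le J_n^{1/2}\|v\|_\infty .$$

So the law of $\varepsilon+\tau Z$ tends to that of $\varepsilon$ in total variation as $\tau\to0$. The loss is a bounded function of $u$ and the noise, and the inequality passes to the limit. □

We now prepare the universal procedure. Let $m_i$ be the length of $\omega_i$. A *tiling* of $\{1,\dots,m\}$ by $\omega_i$ is a probe built as follows. Skip the first $r$ places, where $0\le r<m_i$, and lay down as many consecutive copies of $\omega_i$ as fit. Give each copy a sign, which multiplies both its $\psi$ and its $s$. Add the resulting functions $\psi$, and put $s_t=0$ at uncovered places. Let $\Omega_m$ be the finite set of all tilings by $\omega_1,\dots,\omega_m$.

Given $N$, let $m=m(N)$ be the largest integer for which the following are all at most $\log N$: $m$ itself, the cardinality of $\Omega_m$, and the suprema and Lipschitz constants of $\psi$, $\nabla\psi$ and $s$ for each member of $\Omega_m$. This is defined for large $N$, and $m(N)\to\infty$. The symbol $\ell$ stands for any bound of the form $C(\log N)^C$.

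Cut $z\in R^N$ into consecutive blocks $z^1,z^2,\dots$ of length $m$, discarding any remainder. With $\eta=(\log N)/N$, define probability weights on $\Omega_m$ by

$$w_j(\omega;z)\propto\exp\Big(\eta\sum_{l<j}\gamma_\omega(z^l)\Big).$$

Put

$$A(z)=\sum_{j,\omega}w_j(\omega;z)\kappa_\omega(z^j),\qquad B(z)=\sum_{j,\omega}w_j(\omega;z)\psi_\omega(z^j)^2,\qquad V(z)=\frac{NB(z)}{A(z)^2},$$

with $V(z)=0$ if $A(z)\le0$. Since $A^2\ge B(2A-B)$,

$$2A-B\ge j_0N>0\quad\text{implies}\quad A\ge j_0N/2\ \text{ and }\ V\le1/j_0. \tag{3.2}$$

**LEMMA 3.3.** *For each $K$, almost surely*

$$\liminf_{N\to\infty}\ \inf_{t\le KN,\ |b|\le K}N^{-1}(2A-B)(\varepsilon_{t+1}+b,\dots,\varepsilon_{t+N}+b)\ge J.$$

**PROOF.** By Hoeffding's lemma,

$$\log\sum_\omega w_j(\omega;z)e^{\eta\gamma_\omega(z^j)}\le\eta\sum_\omega w_j(\omega;z)\gamma_\omega(z^j)+\ell\eta^2 .$$

The left sides telescope when summed over $j$. Hence, uniformly in $z$,

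$$(2A-B)(z)\ge\max_{\omega\in\Omega_m}\sum_j\gamma_\omega(z^j)-\frac{N\log\log N}{\log N}-\ell .$$

Fix $i$. Bound the maximum below by averaging over the tilings by $\omega_i$, first over the signs and then over $r$. The first average removes the cross terms in $\psi^2$. In the second, each interval of length $m_i$ within a block receives weight $1/m_i$. Only $o(N)$ such intervals fail to lie within a block. Therefore, uniformly in $z$,

$$(2A-B)(z)\ge m_i^{-1}\sum_{l=0}^{N-m_i}\gamma_{\omega_i}(z_{l+1},\dots,z_{l+m_i})-o(N). \tag{3.3}$$

Almost surely, the ergodic averages of $\gamma_{\omega_i}(\varepsilon_{l+1}+b,\dots,\varepsilon_{l+m_i}+b)$ converge for all $i$ and all rational $b$. By the Lipschitz property they converge locally uniformly in $b$. By subtraction, so do the averages over $(t,t+N]$, uniformly in $t\le KN$.

Take any sequence of triples $(N,t,b)$ as in the statement, with $N\to\infty$, and pass to a subsequence on which $b\to b_0$. By (3.3), the lower limit along it is at least $m_i^{-1}E\gamma_{\omega_i}(\varepsilon_1+b_0,\dots,\varepsilon_{m_i}+b_0)$ for every $i$. By Lemma 3.1(a) and (b), the supremum of these numbers is $J$. □

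Let $x^+$ and $x^-$ be two points, and write $M(x^\pm)=b\pm d$, where $b$ and $d$ are unknown. A *comparison of size $N$* takes $N$ observations in blocks $Y^1,Y^2,\dots$ of length $m(N)$. Block $j$ is run as follows.

1. Draw a probe $(\psi_j,s_j)$ from $w_j(\cdot\,;Y)$, which depends only on earlier blocks. Let $\kappa_j$ be its response.
2. Draw an independent fair sign $\zeta_j$.
3. At place $t$ of the block, draw a sign $\sigma_{jt}$ whose mean is $s_{jt}$ evaluated at the earlier observations of the block. Observe at $x^+$ if $\zeta_j\sigma_{jt}=1$, and at $x^-$ otherwise.

Put $\hat A=\sum\kappa_j(Y^j)$ and $\hat B=\sum\psi_j(Y^j)^2$. The comparison returns

$$\hat d=\hat A^{-1}\sum_j\zeta_j\psi_j(Y^j),\qquad \hat V=N\hat B/\hat A^2 .$$

It returns zeros if $\hat A\le0$ or if $m(N)$ is undefined. If $z$ denotes the vector of the $N$ noise values, each increased by $b$, then

$$Y^j=z^j+d\,\zeta_j\sigma_j. \tag{3.4}$$

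**THEOREM 3.1.** *Let $z\in R^N$ be nonrandom, with $(2A-B)(z)\ge j_0N>0$, and let $|d|\le N^{-1/7}$. For large $N$ there is a standard normal variable $G$ such that, outside an event of probability $CN^{-1/30}$,*

$$|\hat d-d-(V(z)/N)^{1/2}G|\le CN^{-1/2-1/30}+\ell d^2,\qquad|\hat V-V(z)|\le\ell N^{-1/7}. \tag{3.5}$$

*Moreover,*

$$|V(y)-V(z)|\le\ell\|y-z\|_\infty\quad\text{if}\quad\|y-z\|_\infty\le N^{-1/7}. \tag{3.6}$$

*The constants and the threshold for $N$ depend only on $j_0$.*

**PROOF.** Since $\eta N=\log N$, the exponents in $w_j(\cdot\,;y)$ and $w_j(\cdot\,;z)$ differ by at most $\ell\|y-z\|_\infty$. Thus

$$\sum_\omega|w_j(\omega;y)-w_j(\omega;z)|\le\ell\|y-z\|_\infty. \tag{3.7}$$

It follows that $A/N$ and $B/N$ are $\ell$-Lipschitz in the maximum norm. With (3.2), this gives (3.6).

Each martingale below has at most $N$ increments, all bounded by $\ell$. By Azuma's inequality, each is $O(\ell N^{1/2})$ outside an event of probability $N^{-1}$.

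By (3.4), $\kappa_j(Y^j)=\kappa_j(z^j)+O(\ell|d|)$. Given the earlier blocks, $\kappa_j(z^j)$ has mean $\sum_\omega w_j(\omega;Y)\kappa_\omega(z^j)$. Applying (3.7), and arguing likewise for $\psi_j^2$, we get

$$|\hat A-A(z)|+|\hat B-B(z)|\le\ell(N^{1/2}+N|d|)\le\ell N^{6/7}. \tag{3.8}$$

This proves the second part of (3.5).

By Taylor's formula,

$$\zeta_j\psi_j(Y^j)=\zeta_j\psi_j(z^j)+d\kappa_j(Y^j)+d\sum_t\big(\sigma_{jt}-s_{jt}(Y^j)\big)\partial_t\psi_j(z^j)+O(\ell d^2).$$

Because $z$ is nonrandom, the terms of the sum over $t$ are martingale differences. So are the terms of $S=\sum_j\zeta_j\psi_j(z^j)$. Summing over $j$ and using (3.2) and (3.8), we obtain

$$\hat d-d=S/A(z)+O(\ell N^{-1/2-1/7}+\ell d^2). \tag{3.9}$$

The increments of $N^{-1/2}S$ are bounded by $\ell N^{-1/2}$. By (3.7), their conditional variances are within $\ell|d|/N$ of the nonrandom numbers

$$v_j=N^{-1}\sum_\omega w_j(\omega;z)\psi_\omega(z^j)^2,$$

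whose sum is $v=B(z)/N$. Replace the increments one at a time, starting from the last, by independent $N(0,v_j)$ variables. For smooth $\varphi$ and standard normal $Z$, Taylor's formula gives

$$|E\varphi(N^{-1/2}S)-E\varphi(v^{1/2}Z)|\le\ell\big(|d|\sup|\varphi''|+N^{-1/2}\sup|\varphi'''|\big).$$

Convolving a 1-Lipschitz function with a normal kernel of width $\delta$ changes it by at most $\delta$. The result has second derivative $O(\delta^{-1})$ and third derivative $O(\delta^{-2})$. Taking $\delta=N^{-1/14}$, we find that the Kantorovich distance between the laws of $N^{-1/2}S$ and $v^{1/2}Z$ is at most $\ell N^{-1/14}$.

Let $F$ be the distribution function of $S$, let $W$ be an independent uniform variable, and put

$$G=\Phi^{-1}\big((1-W)F(S-)+WF(S)\big). \tag{3.10}$$

This is the quantile coupling, which attains the Kantorovich distance. By Markov's inequality, $|N^{-1/2}S-v^{1/2}G|\le N^{-1/30}$ outside an event of probability $CN^{-1/30}$. Substitution in (3.9) completes the proof. □

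When the noise is random, we apply Theorem 3.1 conditionally on the whole noise sequence and on all earlier randomization. This fixes $z$ and $d$. Formula (3.10) defines a standard normal variable for every $z$ and $d$, so $G$ is independent of everything conditioned on. In particular, successive comparisons yield independent variables $G$, which are independent of the noise.

**COROLLARY 3.1.** *Let $b_N$ be a bounded sequence of constants.*

(a) *$V_N=V(\varepsilon_1+b_N,\dots,\varepsilon_N+b_N)$ tends to $1/J$ in probability.*

(b) *Let a comparison of size $N$ start at a nonrandom time. Suppose that $b$ and $d$, which may depend on earlier data, satisfy $b-b_N=o_P(N^{-1/7})$ and $d=O_P(N^{-1/3})$. Then*

$$N^{1/2}(\hat d-d)=J^{-1/2}G+o_P(1),\qquad\hat V=1/J+o_P(1).$$

**PROOF.** Lemma 3.3 and (3.2) give $\limsup V_N\le1/J$ almost surely. This proves (a) when $J=\infty$.

If $J<\infty$, take $b=b_N$ and give $d$ the prior of Lemma 3.2, with $u_0=KN^{-1/2}$. By that lemma and Theorem 3.1,

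$$(J+\pi^2/K^2)^{-1}\le E\min(V_NG^2,4K^2)+o(1)\le E\min(V_N,2/J)+o(1).$$

Since $K$ is arbitrary, $\liminf E\min(V_N,2/J)\ge1/J$. With the almost sure upper bound, this proves (a). Part (b) follows from (a), stationarity, Lemma 3.3, (3.5) and (3.6). □

The next theorem carries Elfving's (1952) theorem on optimal designs over to ergodic noise of unknown law.

**THEOREM 3.2.** *Let $\mathcal F$ be a finite-dimensional space of continuous functions on a compact metric space, containing the constants. Let $\Lambda\ne0$ be a linear functional on $\mathcal F$ which vanishes on constants, and put*

$$\|\Lambda\|=\max\{\Lambda(\Delta):\Delta\in\mathcal F,\ |\Delta|\le1\},\qquad Z_n=n^{1/2}(T_n-\Lambda(M)).$$

*Over any ball in $\mathcal F$, every procedure has asymptotic risk at least $\|\Lambda\|^2/J$. One universal procedure attains this value for every noise satisfying* A1.

**PROOF.** For the lower bound, use Lemma 3.2 with $M_0$ the center of the ball, $\Delta$ extremal, and $u_0=Kn^{-1/2}$. Then let $K\to\infty$.

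On $\mathcal F$ modulo constants, the quotient of the supremum norm is $\max_{x,x'}(\Delta(x)-\Delta(x'))/2$. The dual unit ball is therefore the convex hull of these half-differences. Hence there are finitely many pairs $x_i^\pm$ and weights $\alpha_i>0$, with $\sum\alpha_i=1$, such that

$$\Lambda(M)=\|\Lambda\|\sum_i\alpha_id_i,\qquad d_i=(M(x_i^+)-M(x_i^-))/2 .$$

Let $M=M_n$ be any sequence in the ball. For each pair, first take $n'=\lceil n^{3/4}\rceil$ observations $Y_t=z_t+\sigma_td_i$ with independent fair signs $\sigma_t$. Let $\tilde d_i$ be the root of the decreasing function

$$H(u)=\sum_t\sigma_t\arctan(Y_t-\sigma_tu)=\sum_t\arctan(\sigma_tz_t+d_i-u).$$

Given the noise, for $0<\delta\le1$, both $H(d_i-\delta)$ and $-H(d_i+\delta)$ have variance $O(n')$ and mean at least $\delta\sum_t(1+(|z_t|+1)^2)^{-1}$. The ergodic theorem and Chebyshev's inequality give $\tilde d_i-d_i=O_P(n^{-3/8})$.

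Now compare $x_i^+$ with $x_i^-$, using $(\alpha_i+o(1))n$ observations and subtracting $\pm\tilde d_i$ from those made at $x_i^\pm$. Put $T_n=\|\Lambda\|\sum\alpha_i(\tilde d_i+\hat d_i)$. By Corollary 3.1,

$$Z_n=\|\Lambda\|J^{-1/2}\sum_i\alpha_i^{1/2}G_i+o_P(1),$$

with independent standard normal $G_i$. □

## 4. The KW process.

Choose $0<a\le1/h_1$, $c>0$ and $q>1$ such that $(1-ah_0)q^{1/3}<1$. Put $N_k=\lceil q^k\rceil$ and $c_k=cq^{-k/6}$. Let $e_1,\dots,e_p$ be the coordinate vectors, and let $\Pi$ be projection onto $\{|x|\le2R_0\}$.

Start from $X_1=0$. At stage $k$, for $i=1,\dots,p$ in turn, run a comparison of size $N_k$ at the points $X_k\pm c_ke_i$. Collect the $p$ estimates in a vector $\hat D_k$, and set

$$X_{k+1}=\Pi(X_k-a\hat D_k/c_k). \tag{4.1}$$

This recursion is universal. The number of observations used through stage $k$ is asymptotic to $pq^{k+1}/(q-1)$.

**LEMMA 4.1.** *For each $\delta<1/3$,*

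$$\lim_{k_1\to\infty}\sup_{M\in\mathcal M}P\big(|X_k-\theta|>q^{-\delta k}\text{ for some }k\ge k_1\big)=0.$$

**PROOF.** Let $b_{ki}$ and $d_{ki}$ belong to comparison $i$ of stage $k$. Uniformly in $M$, the $b_{ki}$ are bounded, $|d_{ki}|\le Cc_k\le N_k^{-1/7}$ for large $k$, and

$$|d_{ki}/c_k-\partial_iM(X_k)|\le Lc_k^2/6. \tag{4.2}$$

Each comparison of stage $k$ starts at a time $O(N_k)$. Fix $j_0\in(0,J)$. Consider the event that, for all $k\ge k_0$ and all $i$, the hypothesis of Theorem 3.1 holds, (3.5) holds, and $|G_{ki}|\le k$. By Lemma 3.3 and the convergence of $\sum N_k^{-1/30}$, its probability tends to one as $k_0\to\infty$, uniformly in $M$. On this event,

$$|\hat D_k/c_k-\nabla M(X_k)|\le Ck^C\big(q^{-k/3}+c_k|X_k-\theta|^2\big).$$

The map $x\mapsto\Pi(x-a\nabla M(x))$ fixes $\theta$ and has Lipschitz constant at most $1-ah_0$. Choose $r$ with $1-ah_0<r<q^{-1/3}$. Since $X_k$ is bounded, for large $k$ we have

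$$|X_{k+1}-\theta|\le r|X_k-\theta|+Ck^Cq^{-k/3}.$$

Iteration gives $|X_k-\theta|\le C(k_0)k^Cq^{-k/3}$, which proves the lemma. □

**THEOREM 4.1.** *Assume* A1 *to* A4. *Let $Q=q^{1/3}(I-a\nabla^2M(\theta))$, and let $\mu$ have coordinates $\partial_i^3M(\theta)/6$. For some $\alpha>0$, almost surely*

$$q^{k/3}(X_{k+1}-\theta)=-ac^2(I-Q)^{-1}\mu-\frac ac\sum_{j=1}^kQ^{k-j}V_j^{1/2}G_j+O(q^{-\alpha k}). \tag{4.3}$$

*The $G_j$ are independent standard normal vectors, independent of the noise. The $V_j$ are nonnegative diagonal matrices determined by the noise. Each diagonal entry has upper limit at most $1/J$ almost surely, and tends to $1/J$ in probability.*

**PROOF.** Let the $i$th diagonal entry of $V_k$ be $V(z)$, where $z$ consists of the noise values in comparison $(k,i)$, each increased by $M(\theta)$. The stated properties follow from Lemma 3.3, (3.2), Corollary 3.1(a) and stationarity.

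By Lemma 4.1, $X_k-\theta=O(q^{-0.3k})$ almost surely. Hence $d_{ki}=O(c_kq^{-0.3k})$ and $b_{ki}-M(\theta)=O(q^{-k/3})$. By A4, (3.5) and (3.6), for some $\alpha>0$,

$$\hat D_k/c_k=\nabla^2M(\theta)(X_k-\theta)+q^{-k/3}\big(c^2\mu+c^{-1}V_k^{1/2}G_k+O(q^{-\alpha k})\big).$$

The projection in (4.1) is eventually inactive. So $U_k=q^{k/3}(X_{k+1}-\theta)$ satisfies

$$U_k=QU_{k-1}-ac^2\mu-(a/c)V_k^{1/2}G_k+O(q^{-\alpha k}).$$

The operator norm of $Q$ is less than one. Iterating, and decreasing $\alpha$ if necessary, gives (4.3). □

**COROLLARY 4.1.** *Assume* A1 *to* A4 *with $p=1$, and put $\tau=(J(1-Q^2))^{-1/2}$. Then $q^{k/3}(X_{k+1}-\theta)$ is asymptotically normal with mean $-ac^2\mu/(1-Q)$ and standard deviation $a\tau/c$. Also, almost surely,*

$$\limsup_{k\to\infty}\frac{q^{k/3}(X_{k+1}-\theta)}{(2\log k)^{1/2}}=\frac{a\tau}{c}.$$

**PROOF.** Let $W_k$ be the sum in (4.3). Given the noise, $W_k$ is centered normal. Its conditional variance tends to $\tau^2$ in probability and has upper limit at most $\tau^2$ almost surely. This gives the limit law. By the Borel-Cantelli lemma, it also gives $\limsup|W_k|/(2\log k)^{1/2}\le\tau$.

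Suppose $\tau>0$, and fix an integer $r\ge2$. As $k$ runs through the multiples of $r$, the variables $W_k-Q^rW_{k-r}$ are conditionally independent. Call such a $k$ good if the conditional variance of this difference is at least

$$\tau_r^2=(1-1/r)(1-Q^{2r})\tau^2 .$$

The proportion of good indices tends to one in $L^1$, and therefore almost surely along a subsequence. Hence $\sum_{k\text{ good}}k^{-\beta}=\infty$ for all $\beta<1$. The second Borel-Cantelli lemma now yields

$$\limsup W_k/(2\log k)^{1/2}\ge\tau_r-Q^r\tau .$$

Let $r\to\infty$. □

**REMARK.** To compare this with (1.3), take $a=(q-1)a_0$ and $c=(2(q-1))^{1/6}c_0$, where $a_0h_0>1/3$. Let $n$ count pairs of observations, so that $\log k\sim\log\log n$. As $q\downarrow1$, the constant obtained for $n^{1/3}(X_{k+1}-\theta)$ tends to the right side of (1.3), with constants $a_0,c_0$ and with $\sigma^2$ replaced by $2/J$.

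We now turn to arbitrary procedures. Let $p=1$, and put

$$Z_n=n^{1/3}M''(\theta)(T_n-\theta),\qquad r(\nu)=\Big(\frac{9L\nu^2}{8J}\Big)^{1/3},\qquad \mathcal R=\Big(\frac{3L^2}{16J^2}\Big)^{1/3}.$$

**THEOREM 4.2.** *Assume* A1 *to* A3 *with $p=1$. In* (a) *to* (c), *suppose that $J<\infty$.*

(a) *For each $\nu>0$ there is a universal procedure such that, along every sequence $M_n\in\mathcal M$,*

$$Z_n=r(\nu)\Big(\frac{\beta_n}3+\frac{2G_n}{3\nu}\Big)+o_P(1),$$

*where $|\beta_n|\le1$ and $G_n$ is standard normal and independent of $\beta_n$. In particular,*

$$\limsup_n\sup_{\mathcal M}P(|Z_n|>r(\nu))\le\Phi(-\nu)+\Phi(-2\nu),$$

*and for $\nu=\sqrt2$ the asymptotic risk over $\mathcal M$ is at most $\mathcal R$.*

(b) *Every procedure, universal or not, has asymptotic risk over $\mathcal M$ at least $\pi^{-2/3}\mathcal R$.*

(c) *If the noise is Gaussian, then every procedure satisfies*

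$$\liminf_n\sup_{\mathcal M}P(|Z_n|>r)\ge\Phi(-\nu)\qquad\text{for all } r<r(\nu).$$

(d) *If $J=\infty$, there is a procedure, which may depend on the law of the noise, for which $Z_n\to0$ in probability uniformly over $\mathcal M$.*

**PROOF.** (a) Write $M=M_n$ and $h=M''(\theta)$. The procedure has three steps.

First, run (4.1) for as many stages as fit in $n^{0.9}$ observations. By Lemma 4.1, the result $\tilde\theta$ satisfies $\tilde\theta-\theta=O_P(n^{-0.29})$.

Second, run a comparison of size $\lceil n^{0.9}\rceil$ with $x^+=\tilde\theta+2n^{-1/6}$ and $x^-=\tilde\theta$. Here

$$d=n^{-1/3}\big(h+O_P(n^{-0.12})\big),\qquad b=M(\theta)+O_P(n^{-1/3}).$$

By Corollary 3.1, $\hat h=n^{1/3}\hat d$ equals $h+O_P(n^{-0.11})$, and $\hat V\to1/J$ in probability.

Third, put $\hat c=(9\nu^2\hat V/(L^2n))^{1/6}$. Use the remaining $n-O(n^{0.9})$ observations to compare $\tilde\theta\pm\hat c$, and set

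$$T_n=\tilde\theta-\hat d/(\hat c\,\hat h).$$

(Set $T_n=0$ if the denominator vanishes, an event whose probability tends to zero.) As in (4.2), this last comparison has

$$d/\hat c=M'(\tilde\theta)-\beta_nL\hat c^2/6,$$

where $|\beta_n|\le1$ and $\beta_n$ is determined by the first two steps. Corollary 3.1 applies again. Also $\tilde\theta-\theta-M'(\tilde\theta)/\hat h=O_P(n^{-0.4})$. With $G_n=-G$, we obtain

$$h(T_n-\theta)=\beta_nL\hat c^2/6+G_n/(\hat c\,(nJ)^{1/2})+o_P(n^{-1/3}).$$

Substituting $\hat c$ gives the expansion. The tail probability and the second moment of its leading term are largest when $|\beta_n|=1$. For $\nu=\sqrt2$, that second moment is $r(\nu)^2/3=\mathcal R$.

(b) We use a hardest one-dimensional subfamily, as in Donoho (1994). It is built from the cubic Euler spline

$$\Delta(x)=(3x-x^3)/2\ \text{ on }[-1,1],\qquad\Delta(x+2)=-\Delta(x).$$

We have $|\Delta|\le1$, and $\Delta''$ is bounded and 3-Lipschitz. Put $h=(h_0+h_1)/2$, $u_0=\nu(nJ)^{-1/2}$, $c=(3u_0/L)^{1/3}$, and

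$$M_u(x)=hx^2/2+u\Delta(x/c),\qquad|u|\le u_0 .$$

Then $M_u''=h+O(c)$, and $M_u''$ is $L$-Lipschitz. So $M_u\in\mathcal M$ for large $n$. The equation $M_u'(\theta_u)=0$ gives first $\theta_u=O(c^2)$, and then $h\theta_u=-3u/(2c)+O(c^4)$. Put $\hat u=-2chT_n/3$. Since $3n^{1/3}u_0/(2c)=r(\nu)$, we have uniformly

$$|Z_n|=(1+o(1))\,r(\nu)\,|\hat u-u|/u_0+o(1). \tag{4.4}$$

By Lemma 3.2 and $J_n\le nJ$, the asymptotic risk is at least $r(\nu)^2/(\nu^2+\pi^2)$. For $\nu^2=2\pi^2$ this equals $\pi^{-2/3}\mathcal R$.

(c) Let $\Sigma$ be the covariance matrix of $\varepsilon_1,\dots,\varepsilon_n$. Since $J_n<\infty$, Lemma 3.1(c) shows that $\Sigma$ is invertible and that $s'\Sigma^{-1}s\le J_n$ for all $s\in[-1,1]^n$. Write $\Sigma^{-1}=D'D$ with $D$ lower triangular.

Consider $M_u$ for $u=\pm u_0$, and apply $D$ to the vector $(Y_t-M_0(x_t)-E\varepsilon_1)_t$. This gives equivalent observations $uv_t+\xi_t$, where the $\xi_t$ are independent standard normal and $v=D(\Delta(x_t/c))_t$. Each $v_t$ is determined before time $t$, and $|v|^2\le nJ$.

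Append one artificial observation of the same form so that $\sum v_t^2=nJ$ exactly. This can only make testing easier. By the exponential martingale identity, $\sum v_t\xi_t$ is then $N(0,nJ)$. So the log likelihood ratio is $N(\pm2\nu^2,4\nu^2)$ under $u=\pm u_0$.

By the Neyman-Pearson lemma, the test based on the sign of $\hat u$ errs with probability at least $\Phi(-\nu)$ under one of the hypotheses. An error implies $|\hat u-u|\ge u_0$, and (4.4) gives the claim.

(d) In the third step of (a), use the width $cn^{-1/6}$ with $c$ fixed. Since $J^{-1/2}=0$, we get $|Z_n|\le Lc^2/6+o_P(1)$ uniformly over $\mathcal M$. Now let $c$ decrease to zero sufficiently slowly with $n$. □

**REMARK.** For Gaussian noise, (a) and (c) bracket the smallest bound on $|Z_n|$ that can be guaranteed at a given asymptotic confidence level. The ratio of the upper and lower values tends to one as the level tends to one. At the level $0.95$ they differ by about $0.2$ per cent.

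## 5. The value of $J$.

When $E\varepsilon_1^2<\infty$, let $g$ be the density of the absolutely continuous part of the spectral measure, normalized so that $g\equiv1$ for white noise of unit variance. Let $g_*$ be its essential infimum.

**THEOREM 5.1.** (a) *If $E\varepsilon_1^2<\infty$, then $1/J\le(\pi^2/8)g_*$. If in addition $n^{-1}\operatorname{Var}\sum_{j\le n}(\varepsilon_{2j}-\varepsilon_{2j-1})\to\sigma^2$, then $2/J\le\sigma^2$.*

(b) *If the noise is Gaussian, then $1/J\ge g_*$. When the covariance matrix $\Sigma_m$ of $\varepsilon_1,\dots,\varepsilon_m$ is invertible,*

$$J_m=\max_{s\in\{-1,1\}^m}s'\Sigma_m^{-1}s .$$

(c) *Let $\varepsilon_t=\varphi(\varepsilon_{t-1})+\xi_t$, where $\varphi$ has a bounded continuous derivative. Suppose that $\xi_t$ is independent of the past and has an absolutely continuous density $f_0$ with finite Fisher information $I_0$. Then*

$$J=I_0\,E(1+|\varphi'(\varepsilon_1)|)^2 .$$

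**PROOF.** (a) The Fejér means of a measure converge almost everywhere to the density of its absolutely continuous part (Zygmund, 1959, Chapter III). Thus, for almost every $\lambda$,

$$m^{-1}E\Big|\sum_{t\le m}e^{i\lambda t}(\varepsilon_t-E\varepsilon_1)\Big|^2\to g(\lambda).$$

In Lemma 3.1(c), take $\psi(y)=r\sum_t\cos(\lambda t+\chi)(y_t-E\varepsilon_1)$, and let $s_t$ be the sign of $\cos(\lambda t+\chi)$. Average over $\chi\in[0,2\pi]$ and let $m\to\infty$. This gives $J\ge4r/\pi-r^2g(\lambda)/2$ for all $r>0$, and so $1/J\le\pi^2g(\lambda)/8$.

The same argument with the weights $(-1)^t$ gives $J\ge2r-r^2\sigma^2/2$ for all $r>0$, which is the second claim.

(b) Write $\Sigma_m^{-1}=D'D$ with $D$ lower triangular, and let $\xi=D(\varepsilon-E\varepsilon)$. Up to sign, the sum in (3.1) is $\sum_t(Ds)_t\xi_t$, and $(Ds)_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Its second moment is therefore $E\,s'\Sigma_m^{-1}s$. By convexity, the maximum is attained at a constant vertex of the cube. If $g_*>0$, then $\Sigma_m\ge g_*I$, and so $J_m\le m/g_*$.

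(c) The marginal density $f_1$ is a convolution with $f_0$, so it has finite Fisher information. The sum in (3.1) is

$$s_1\frac{f_1'}{f_1}(\varepsilon_1)+\sum_{t=2}^m\big(s_t-s_{t-1}\varphi'(\varepsilon_{t-1})\big)\frac{f_0'}{f_0}(\xi_t).$$

Its terms are orthogonal, and the coefficient in the $t$th term has absolute value at most $1+|\varphi'(\varepsilon_{t-1})|$. Equality holds for all $t$ if $s_1=1$ and $s_t=-s_{t-1}\operatorname{sign}\varphi'(\varepsilon_{t-1})$, with $\operatorname{sign}0=1$. Divide the second moment by $m$ and let $m\to\infty$. □

**COROLLARY 5.1.** *Assume* A1 *to* A3 *with $p=1$. Some procedure has error $o_P(n^{-1/3})$ uniformly over $\mathcal M$ if and only if $J=\infty$. For noise of finite variance, $g_*=0$ is sufficient. For Gaussian noise it is also necessary.*

**PROOF.** Combine Theorem 4.2(b) and (d) with Theorem 5.1. □

**REMARKS.** For a Gaussian autoregression with coefficient $\rho$ and unit innovation variance, $1/J=(1+|\rho|)^{-2}$. The corresponding quantity for (1.1) is $\sigma^2/2=(1+\rho)^{-2}$. So strict alternation is optimal when $\rho\ge0$, whereas for $\rho=-0.9$ its variance is 361 times the optimal one.

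In Theorem 5.1(c), signs chosen independently of the data yield information at most $I_0(1+2|E\varphi'(\varepsilon_1)|+E\varphi'(\varepsilon_1)^2)$ per observation in the limit. This is less than $J$ whenever $\varphi'(\varepsilon_1)$ takes both signs with positive probability. For such noise an efficient comparison must use feedback.

## REFERENCES

ABDELHAMID, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.* **1** 1158–1174.

AKHAVAN, A., PONTIL, M. and TSYBAKOV, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Adv. Neural Inf. Process. Syst.* **33** 9017–9027.

ALGOET, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probability* **20** 901–941.

CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games.* Cambridge Univ. Press.

CHEN, H. (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* **16** 1330–1334.

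COX, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

ELFVING, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

FABIAN, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1** 59–79.

GRANICHIN, O. N. (2002). Randomized algorithms for stochastic approximation under arbitrary disturbances. *Autom. Remote Control* **63** 209–219.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

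KIEFER, J. and WOLFOWITZ, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** 462–466.

KIEFER, J. and WYNN, H. P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. *Ann. Statist.* **12** 431–450.

KREISS, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.* **15** 112–133.

LJUNG, L. (1978). Strong convergence of a stochastic approximation algorithm. *Ann. Statist.* **6** 680–696.

LOMNITZ, Y. and FEDER, M. (2013). Universal communication, Part I: modulo additive channels. *IEEE Trans. Inform. Theory* **59** 5488–5510.

OBREMSKI, T. E. (1976). *A Kiefer-Wolfowitz Type Stochastic Approximation Procedure.* Ph.D. thesis, Michigan State Univ.

POLYAK, B. T. and TSYBAKOV, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

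PROKHOROV, B., CHEBYKIN, S., GASNIKOV, A. and BEZNOSIKOV, A. (2026). Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160.

RUPPERT, D. (1982). Almost sure approximations to the Robbins-Monro and Kiefer-Wolfowitz processes with dependent noise. *Ann. Probability* **10** 178–187.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

YU, Q., WANG, Y., HUANG, B., LEI, Q. and LEE, J. D. (2024). Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. arXiv:2406.19617.

ZHANG, H., WU, W., ZHANG, C., LI, Y., ZHENG, C., FANG, C., LI, H. and LIN, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

ZYGMUND, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed. Cambridge Univ. Press.
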